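\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ltwo}{\mathrm{L}^2}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Large Data Limit of Laplace Learning for Gaussian Data on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laplace learning fills in missing labels by minimizing a Dirichlet energy on a graph built from the data.
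For Gaussian data on a Hilbert space, Zhong, Korolev and Thorpe identified the pointwise limit of the normalized energy as the sample grows and the bandwidth shrinks.
We give a short proof of their theorem.
The main idea is to linearize the labeling function at a point which lies close to both ends of a random edge and is independent of the edge vector.
Two applications of the triangle inequality then reduce the energy to a series that increases to the limit.
The large sample limit follows from dominated convergence, with no concentration estimates.
The proof covers all functions with a Lipschitz gradient, bounded or not, on a single event of probability one.
\end{abstract}

\section{Introduction}

In semi-supervised learning a few data points carry labels, and the many unlabeled points indicate how these labels should be spread.
Laplace learning~\cite{ZGL} joins nearby points by weighted edges and selects the extension of the labels with least Dirichlet energy.
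For data in $\bbR^d$ or on a manifold, the large data behavior of such energies and their Laplacians has been described in the pointwise~\cite{ElAlaoui,HAL}, spectral~\cite{LBB} and variational~\cite{GTS,ST} senses.

When the data are functions, there is no Lebesgue density in which to express the limit.
Zhong, Korolev and Thorpe~\cite{ZKT} treated samples $\bx_1,\bx_2,\dots$ from a Gaussian measure $\mu$ on a Hilbert space by normalizing with the degrees.
Their energy is
\begin{equation}\label{eq:energy}
\cE_{\eps,n}(u)=\frac{1}{n^2\eps^2}\sum_{i,j=1}^n\frac{W_{ij}}{d_i}\,|u(\bx_i)-u(\bx_j)|^2,
\qquad d_i=\frac1n\sum_{j=1}^nW_{ij},
\end{equation}
where $W_{ij}$ are Gaussian weights of bandwidth $\eps$.
Their main theorem identifies $\lim_{\eps\to0}\lim_{n\to\infty}\cE_{\eps,n}(u)$ as a weighted Dirichlet integral with respect to $\mu$.

The argument in~\cite{ZKT}, which is the only earlier one we know of, has two stages.
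The limit $n\to\infty$ is obtained from five Bernstein estimates, a separate treatment of small degrees, and the Borel--Cantelli lemma.
It equals $\eps^{-2}\bbE|u(x+h)-u(x)|^2$ for a certain Gaussian pair $(x,h)$.
For the limit $\eps\to0$, the function $u$ is expanded at $x$.
This calls for an explicit fourth moment computation, the absorption of a cross term, and an estimate for a drift term caused by the correlation between $x$ and $h$.
The drift is the delicate part (see Remark~\ref{rem:drift}).

Our aim is a simpler proof.
We keep the two stages of~\cite{ZKT}, and the observation made there that a Gaussian kernel is conjugate to $\mu$, as in Bayesian inversion~\cite{Stuart}.
The main change is to expand $u$ at the residual $z$ of the regression of $x$ on $h$.
This point is independent of $h$, so no drift term arises.
It is also within distance $\|h\|$ of the whole segment from $x$ to $x+h$, so moving the base point costs no more than the usual Taylor remainder.
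For the limit $n\to\infty$ we replace the concentration estimates by one pointwise bound and dominated convergence.
This also covers unbounded $u$, which the main theorem of~\cite{ZKT} admits but the large sample estimates there exclude.

The devices we use are classical.
Expansion at a point independent of the increment goes back to Lindeberg~\cite{Lindeberg}, and independence between a Gaussian position and its velocity underlies the Maurey--Pisier inequality~\cite{Pisier}.
Bouleau~\cite{Bouleau} develops a general theory of Dirichlet forms as limits of rescaled mean square increments, on algebras of bounded test functions.
Dominated convergence with varying measures is studied in~\cite{Serfozo}, and couplings of the empirical measure with its limit are used for graph energies in~\cite{GTS}.

Section~\ref{sec:setting} gives the assumptions and the theorem.
Section~\ref{sec:back} collects the background, and Section~\ref{sec:proofs} proves the two limits.
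Section~\ref{sec:conc} comments on the scope of the argument.

\section{Setting and Main Result}\label{sec:setting}

We work in the setting of~\cite{ZKT}, beginning with the data.

\begin{assumption}\label{ass:mu}
The points $\bx_1,\bx_2,\dots$ are independent with law $\mu=\cN(m,C)$ on a separable Hilbert space $X$.
The operator $C$ has an orthonormal eigenbasis $\{e_k\}_{k=1}^\infty$ with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.
\end{assumption}

We identify $x\in X$ with its sequence of coordinates $x_k=\langle x,e_k\rangle_X$.
For $\gamma\in\bbR$ and any real sequence $x$ put
\[
\|x\|_{X^\gamma}^2=\sum_{k=1}^\infty\lambda_k^\gamma x_k^2\in[0,+\infty].
\]
The sequences for which this is finite form a separable Hilbert space $X^\gamma$.
It embeds continuously in $X^{\gamma'}$ whenever $\gamma\le\gamma'$.
One exponent, $\alpha$, determines the graph, and a second, $\beta$, measures the regularity of $u$.

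\begin{assumption}\label{ass:W}
The weights in~\eqref{eq:energy} are $W_{ij}=W(\bx_i,\bx_j)$, where
\[
W(x,y)=\exp\bigl(-\|x-y\|_{X^\alpha}^2/\eps^2\bigr).
\]
\end{assumption}

We write $u\in\mathrm{C}^{1,1}(X^\beta)$ if $u:X^\beta\to\bbR$ is Fr\'echet differentiable and its gradient $Du=D_{X^\beta}u:X^\beta\to X^\beta$ is Lipschitz.
The Lipschitz constant is denoted by $M$.
For such $u$ the gradient grows at most linearly, and $u$ itself at most quadratically.

\begin{theorem}[Pointwise Consistency]\label{thm:main}
Let Assumptions~\ref{ass:mu} and~\ref{ass:W} hold.
Let $\alpha>-1$ and $\beta\in\bbR$ satisfy
\[
\sum_{k=1}^\infty\lambda_k^{\beta+\frac12-\frac\alpha2}<+\infty,\qquad
\sum_{k=1}^\infty\lambda_k^{\alpha+1}<+\infty,\qquad
m\in X^\alpha\cap X^\beta .
\]
Then, with probability one, every $u\in\mathrm{C}^{1,1}(X^\beta)$ satisfies
\[
\lim_{\eps\to0}\lim_{n\to\infty}\cE_{\eps,n}(u)
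=\cE_0(u):=\frac12\int_X\|D_{X^\beta}u(x)\|_{X^{2\beta-\alpha}}^2\dd\mu(x)\in[0,+\infty].
\]
\end{theorem}

The theorem is the combination of Propositions~\ref{prop:large} and~\ref{prop:local}.
Its hypotheses are in force throughout Sections~\ref{sec:back} and~\ref{sec:proofs}.

\begin{remark}
Theorem~\ref{thm:main} contains the main theorem of~\cite{ZKT}.
That result is stated for a class $\mathrm{C}^2(X^\beta)$ whose definition includes a uniform bound on the second derivative.
By the mean value theorem this class lies in $\mathrm{C}^{1,1}(X^\beta)$.
The further hypothesis $\sum_k\lambda_k^{2(\beta+1)}<+\infty$ made there follows from the others.
\end{remark}

\section{Background Material}\label{sec:back}

\subsection{Gaussian Distributions}\label{subsec:gauss}

In coordinates, $\mu$ is the product measure $\bigotimes_k\cN(m_k,\lambda_k)$.
Each $X^\gamma$ is a measurable subset of $\bbR^\bbN$, and its Borel sets are generated by the coordinates.

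From now on let $\gamma=\min\{\alpha,\beta\}$ and $H=X^\gamma=X^\alpha\cap X^\beta$.
Since $\beta+1>\beta+\frac12-\frac\alpha2$, the hypotheses give $\sum_k\lambda_k^{\gamma+1}<+\infty$.
Hence, for small $s>0$,
\[
\int e^{s\|x-m\|_H^2}\dd\mu(x)=\prod_{k=1}^\infty\bigl(1-2s\lambda_k^{\gamma+1}\bigr)^{-1/2}<+\infty .
\]
As $m\in H$, we may regard $\mu$ as a Borel probability measure on $H$, and we can fix $c>0$ such that
\begin{equation}\label{eq:V}
V(x):=c\,(1+\|x\|_H^2)\qquad\text{satisfies}\qquad\int e^{2V}\dd\mu<+\infty .
\end{equation}

For $x,y\in H$ define the continuum degree and the normalized weight by
\[
d(x)=\int W(x,y)\dd\mu(y)>0,\qquad w(x,y)=\frac{W(x,y)}{d(x)}.
\]
Then $\pi_\eps=w\cdot(\mu\otimes\mu)$ is a probability measure on $H\times H$ with first marginal $\mu$.
We think of it as the law of a random edge.
The next lemma is the conjugacy relation of~\cite[Section 3.2]{ZKT}, which we prove in the form we need.

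\begin{lemma}\label{lem:edge}
Let $(x,y)\sim\pi_\eps$, $h=y-x$ and $t_k=\eps^2/(\eps^2+2\lambda_k^{\alpha+1})\in(0,1)$.
The pairs $(x_k,h_k)$, $k\in\bbN$, are independent Gaussian vectors with
\[
\bbE h_k=0,\qquad\Cov(x_k,h_k)=-\lambda_kt_k,\qquad\Var h_k=\lambda_kt_k(1+t_k).
\]
\end{lemma}

\begin{proof}
Given $x$, the law of $y$ is $w(x,\cdot)\mu$.
Fix $N$ and write $W(x,y)$ as a function of $y_1,\dots,y_N$ times a function of the remaining coordinates.
The two factors are independent under $\mu$, so the second integrates to a positive constant.
Given $x$, the variables $y_1,\dots,y_N$ are therefore independent, and the density of $y_k$ is proportional to
\[
\exp\Bigl(-\frac{\lambda_k^\alpha(y_k-x_k)^2}{\eps^2}-\frac{(y_k-m_k)^2}{2\lambda_k}\Bigr).
\]
This is the Gaussian with mean $(1-t_k)x_k+t_km_k$ and variance $\lambda_kt_k$.
Since $N$ was arbitrary,
\[
h_k=-t_k(x_k-m_k)+\sqrt{\lambda_kt_k}\,\zeta_k,
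\]
where the $\zeta_k$ are independent standard Gaussians, independent of $x$.
The claims follow.
\end{proof}

\subsection{Standard Convergence Results}

We use three textbook facts.
In the first two, the measures are Borel probability measures on a separable metric space.
\begin{itemize}
\item \emph{Varadarajan's theorem} \cite[Theorem 11.4.1]{Dudley}.
The empirical measures of an i.i.d.\ sequence converge weakly to the common law, almost surely.
\item \emph{Skorokhod's representation} \cite[Theorem 11.7.2]{Dudley}.
If $\nu_n\to\nu$ weakly, then some probability space carries random variables $Z_n\sim\nu_n$ and $Z\sim\nu$ with $Z_n\to Z$ almost surely.
\item \emph{Generalized dominated convergence} \cite{Pratt}.
Suppose that $0\le f_n\le g_n$, that $f_n\to f$ and $g_n\to g$ almost surely, and that $\bbE g_n\to\bbE g<+\infty$.
Then $\bbE f_n\to\bbE f$.
(This is Fatou's lemma for $f_n$ and for $g_n-f_n$.)
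\end{itemize}

\section{Asymptotics of the Discrete and Nonlocal Energies}\label{sec:proofs}

The two limits meet at the nonlocal energy
\[
\cE_\eps(u)=\frac1{\eps^2}\iint w(x,y)\,|u(x)-u(y)|^2\dd\mu(y)\dd\mu(x).
\]
We pass from $\cE_{\eps,n}$ to $\cE_\eps$ in Section~\ref{subsec:large}, and from $\cE_\eps$ to $\cE_0$ in Section~\ref{subsec:local}.

\subsection{The Large Data Limit}\label{subsec:large}

\begin{proposition}\label{prop:large}
With probability one, $\lim_{n\to\infty}\cE_{\eps,n}(u)=\cE_\eps(u)<+\infty$ for all $\eps>0$ and all $u\in\mathrm{C}^{1,1}(X^\beta)$.
\end{proposition}

\begin{proof}
Let $\mu_n=\frac1n\sum_{i=1}^n\delta_{\bx_i}$.
By Varadarajan's theorem, \eqref{eq:V} and the strong law of large numbers, almost surely all $\bx_i$ lie in $H$ and
\begin{equation}\label{eq:event}
\mu_n\to\mu\ \text{ weakly on }H,\qquad\int e^{2V}\dd\mu_n\to\int e^{2V}\dd\mu .
\end{equation}
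Fix such a sample, and then fix $\eps$ and $u$.
Define $w_n(x,y)=W(x,y)/\int W(x,\cdot)\dd\mu_n$ and $f_n(x,y)=w_n(x,y)|u(x)-u(y)|^2$, so that
\[
\eps^2\cE_{\eps,n}(u)=\iint f_n\dd\mu_n\dd\mu_n .
\]

We first dominate $f_n$.
By~\eqref{eq:event} the $\mu_n$ have bounded second moments in $H$.
Using $W\le1$ and Jensen's inequality, we find $L\ge1$, independent of $n$, with
\[
w_n(x,y)\le\exp\Bigl(\frac1{\eps^2}\int\|x-v\|_{X^\alpha}^2\dd\mu_n(v)\Bigr)\le e^{LV(x)}.
\]
Since $u$ has polynomial growth on $H$, there is $K$ with $|u(x)-u(y)|^2\le Ke^{\max\{V(x),V(y)\}/L}$.
If $V(y)\le LV(x)$, this bound is at most $Ke^{V(x)}$.
Otherwise it is at most $Ke^{V(y)}$, and also $w_n(x,y)\le e^{V(y)}$.
In both cases
\[
f_n(x,y)\le g_n(x,y):=K\bigl(w_n(x,y)\,e^{2V(x)}+e^{2V(y)}\bigr).
\]
Define $f$ and $g$ in the same way, with $w$ in place of $w_n$.
Because $\int w_n(x,\cdot)\dd\mu_n=\int w(x,\cdot)\dd\mu=1$, we have
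\[
\iint g_n\dd\mu_n\dd\mu_n=2K\int e^{2V}\dd\mu_n\;\longrightarrow\;2K\int e^{2V}\dd\mu=\iint g\dd\mu\dd\mu<+\infty .
\]

Now take a Skorokhod representation $Z_n\to Z$ of $\mu_n\to\mu$, and an independent copy $Z_n'\to Z'$.
Whenever $a_n\to a$ in $H$, bounded convergence gives
\[
\int W(a_n,\cdot)\dd\mu_n=\bbE W(a_n,Z_n')\to d(a)>0 .
\]
As $W$, $u$ and $V$ are continuous on $H$, it follows that $f_n(Z_n,Z_n')\to f(Z,Z')$ and $g_n(Z_n,Z_n')\to g(Z,Z')$ almost surely.
Generalized dominated convergence yields
\[
\eps^2\cE_{\eps,n}(u)=\bbE f_n(Z_n,Z_n')\to\bbE f(Z,Z')=\eps^2\cE_\eps(u)<+\infty .\qedhere
\]
\end{proof}

\subsection{The Localization Limit}\label{subsec:local}

\begin{proposition}\label{prop:local}
For every $u\in\mathrm{C}^{1,1}(X^\beta)$ we have $\lim_{\eps\to0}\cE_\eps(u)=\cE_0(u)$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $X^\beta$, and $\|F\|_{\Ltwo}=(\bbE F^2)^{1/2}$ for a real random variable $F$.
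Let $x$, $h$ and $t_k$ be as in Lemma~\ref{lem:edge}, so that
\[
\eps\sqrt{\cE_\eps(u)}=\|u(x+h)-u(x)\|_{\Ltwo}.
\]
Define a random point $z\in X^\beta$ by
\[
z_k=x_k+\frac{h_k}{1+t_k}.
\]
By Lemma~\ref{lem:edge}, the coordinates of $z$ and $h$ are jointly Gaussian and $\Cov(z_k,h_l)=0$ for all $k,l$.
Thus \emph{$z$ is independent of $h$}.
If $h'$ is a copy of $h$ independent of $(x,h)$, then $(z,h)$ and $(z,h')$ have the same law, and so
\begin{equation}\label{eq:swap}
\|\langle Du(z),h\rangle\|_{\Ltwo}=\|\langle Du(z),h'\rangle\|_{\Ltwo}.
\end{equation}

For $s\in[0,1]$ we have $|s-(1+t_k)^{-1}|\le1$, hence $\|x+sh-z\|\le\|h\|$.
Since $Du$ is $M$-Lipschitz and $u(x+h)-u(x)=\int_0^1\langle Du(x+sh),h\rangle\dd s$, this gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
|u(x+h)-u(x)-\langle Du(z),h\rangle|&\le M\|h\|^2,\\
|\langle Du(z),h'\rangle-\langle Du(x),h'\rangle|&\le M\|h\|\,\|h'\|.
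\end{aligned}
\end{equation}
Put $S_\eps=\bbE\|h\|^2$.
By independence, $\|h\|\,\|h'\|$ has $\Ltwo$ norm $S_\eps$.
By Minkowski's inequality, $\|h\|^2$ has $\Ltwo$ norm at most $\sum_k\lambda_k^\beta\|h_k^2\|_{\Ltwo}=\sqrt3\,S_\eps$.
So \eqref{eq:swap}, \eqref{eq:taylor} and the triangle inequality give
\begin{equation}\label{eq:key}
\Bigl|\sqrt{\cE_\eps(u)}-\frac1\eps\|\langle Du(x),h'\rangle\|_{\Ltwo}\Bigr|\le\frac{3MS_\eps}{\eps}.
\end{equation}

It remains to let $\eps\to0$ in two series.
First,
\[
\frac{S_\eps}\eps=\frac1\eps\sum_{k=1}^\infty\lambda_k^{\beta+1}t_k(1+t_k)
\le\sum_{k=1}^\infty\frac{2\eps\lambda_k^{\beta+1}}{\eps^2+2\lambda_k^{\alpha+1}}\longrightarrow0
\]
by dominated convergence, because the $k$th term of the last sum tends to zero and is at most $\lambda_k^{\beta+\frac12-\frac\alpha2}$.
Second, the definition of $t_k$ gives $\lambda_kt_k=\frac12\eps^2\lambda_k^{-\alpha}(1-t_k)$, so $\Var h_k'=\frac12\eps^2\lambda_k^{-\alpha}(1-t_k^2)$.
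The $h_k'$ are centered, mutually independent, and independent of $x\sim\mu$.
Therefore
\[
\frac1{\eps^2}\,\bbE\langle Du(x),h'\rangle^2
=\frac12\sum_{k=1}^\infty(1-t_k^2)\,\lambda_k^{2\beta-\alpha}\int(Du(x))_k^2\dd\mu(x).
\]
Each $t_k$ decreases to zero as $\eps\downarrow0$.
By monotone convergence the right hand side increases to $\cE_0(u)$, whether or not this is finite.
Together with~\eqref{eq:key}, this proves the proposition.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:drift}
The choice of base point matters.
Expanding at $x$ leaves the drift term $\eps^{-2}\bbE\langle Du(x),b\rangle^2$, where $b=\bbE[h\mid x]$.
This is the term $\mathrm{VI}_\eps$ of~\cite[Section 4.2]{ZKT}.
The Cauchy--Schwarz estimate given for it there appears to omit the square.
With the square retained, and for bounded $Du$, that estimate gives a multiple of
\[
\eps^{-2}\bbE\|b\|^2=\eps^{-2}\sum_{k=1}^\infty\lambda_k^{\beta+1}t_k^2 .
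\]
For $\alpha=\beta$ this does not tend to zero, since the $k$th term contributes $1/8$ when $\eps^2=2\lambda_k^{\alpha+1}$.
An expansion at $x$ thus needs a further argument, which the expansion at $z$ avoids.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have derived the pointwise limit of~\cite{ZKT} from two inequalities: the domination $f_n\le g_n$ for the discrete energy, and the comparison~\eqref{eq:key} for the nonlocal one.
The first uses only that $u$ has polynomial growth.
The second explains the condition $\sum_k\lambda_k^{\beta+\frac12-\frac\alpha2}<+\infty$, which makes the mean squared length of a random edge $o(\eps)$.

Our large data argument is qualitative.
It does not recover the finite sample bound that~\cite{ZKT} obtains for bounded $u$ on the way to the main theorem.
A bound of that kind would be needed to let $\eps$ depend on $n$ at an explicit rate.

\begin{thebibliography}{99}

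\bibitem{Bouleau}
N.~Bouleau.
When and how an error yields a Dirichlet form.
\emph{J. Funct. Anal.}, 240:445--494, 2006.

\bibitem{Dudley}
R.~M. Dudley.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem{ElAlaoui}
A.~El Alaoui, X.~Cheng, A.~Ramdas, M.~J. Wainwright, and M.~I. Jordan.
Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning.
In \emph{Conference on Learning Theory}, pages 879--906, 2016.

\bibitem{GTS}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev.
Continuum limit of total variation on point clouds.
\emph{Arch. Ration. Mech. Anal.}, 220:193--241, 2016.

\bibitem{HAL}
M.~Hein, J.-Y. Audibert, and U.~von Luxburg.
Graph Laplacians and their convergence on random neighborhood graphs.
\emph{J. Mach. Learn. Res.}, 8:1325--1368, 2007.

\bibitem{Lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
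\emph{Math. Z.}, 15:211--225, 1922.

\bibitem{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Pratt}
J.~W. Pratt.
On interchanging limits and integrals.
\emph{Ann. Math. Statist.}, 31:74--77, 1960.

\bibitem{Serfozo}
R.~Serfozo.
Convergence of Lebesgue integrals with varying measures.
\emph{Sankhy\=a Ser. A}, 44:380--402, 1982.

\bibitem{ST}
D.~Slep\v{c}ev and M.~Thorpe.
Analysis of $p$-Laplacian regularization in semisupervised learning.
\emph{SIAM J. Math. Anal.}, 51:2085--2120, 2019.

\bibitem{Stuart}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
\emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{LBB}
U.~von Luxburg, M.~Belkin, and O.~Bousquet.
Consistency of spectral clustering.
\emph{Ann. Statist.}, 36:555--586, 2008.

\bibitem{ZKT}
Z.~Zhong, Y.~Korolev, and M.~Thorpe.
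Large data limits of Laplace learning for Gaussian measure data in infinite dimensions.
arXiv:2601.14515, January 2026.

\bibitem{ZGL}
X.~Zhu, Z.~Ghahramani, and J.~Lafferty.
Semi-supervised learning using Gaussian fields and harmonic functions.
In \emph{International Conference on Machine Learning}, pages 912--919, 2003.

\end{thebibliography}

\end{document}
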